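# A Short Proof of the Reproducibility Bound for Sample-Split Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ritzwoller and Romano average a sample-split statistic over random splits until its estimated variance is small. Their main theorem bounds the gap between the nominal and actual chances that two runs of this procedure disagree. We give an elementary proof, which also removes a logarithmic factor and a moment condition. The statement needs one correction, because the procedure halts when its initial draws are tied. The bound holds as claimed if halting at a variance estimate of zero is disallowed. Otherwise, it holds after adding twice the probability of a tie, and this term cannot be dropped.

**Keywords:** Sample-Splitting, Sequential Estimation, Stability, Reproducibility

**JEL:** C01, C13, C15

## 1. Introduction

A statistic computed on a random split of a sample changes from one run to the next. Ritzwoller and Romano (2024), henceforth RR, control this variation by averaging over splits until a variance estimate crosses a threshold. The threshold is set so that two runs on the same data $D$ should differ by $\xi$ or more with probability $\beta$. Let $p(\xi,D)$ denote the actual probability. How close is it to $\beta$?

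The main theorem of RR (Theorem 4.2, in their Section 4.3) treats stable $k$-fold statistics computed on $n$ observations. It asserts that, for all sufficiently small $\xi$, the bound

$$
|p(\xi,D)-\beta|\lesssim \frac{1}{\delta^{3/4}}\,\frac{1}{kn}\,\frac{1}{v^{5/4}}\left(\frac{\xi}{z}\right)^{1/2}L(\xi) \tag{1.1}
$$

holds with probability greater than $1-\delta$. Here, $v$ is the variance of the statistic given the data and $z$ is the $1-\beta/2$ standard normal quantile. The factor $L(\xi)$ is suppressed in their main text and displayed in their Appendix D. It grows like $\log^{3/4}(1/\xi)$. Their proof constructs Stein representers for three statistics from coupled Markov chains on permutations, derives exponential bounds for each, and combines these with a maximal inequality.

This paper replaces that argument with two observations. First, any two $k$-fold partitions evaluate each observation exactly once, and do so on training sets that differ in fewer than $n/k$ points. The triangle inequality therefore gives every moment bound that is needed. Second, the two runs being compared are independent, so each smooths the distribution of the other. As a consequence, the effect of random stopping only has to be bounded in expectation, and Wald's identity supplies this bound. The only substantial results that we cite are Doob's $L^2$ inequality and the classical Berry–Esseen theorem.

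We start, in Section 2, by describing the procedure and showing that (1.1) is false as printed, because of ties in the initial draws. In Section 3, we bound the reproducibility error of an arbitrary statistic and isolate the contribution of ties. In Section 4, we deduce the corrected theorem, without the factor $L(\xi)$ and with $\delta^{-1/2}$ in place of $\delta^{-3/4}$. Section 5 discusses implementation. Complete proofs are given in Appendices A and B. Appendix C contains two complements that these proofs do not use.

### 1.1 Related Literature

The stopping rule descends from Anscombe (1952) and Chow and Robbins (1965). The danger of a vanishing variance estimate is known in that literature: Chow and Robbins add $1/g$ to the sample variance of $g$ draws. Comparing a stopped sum with a sum of fixed length goes back to Anscombe and to Rényi (1957), and is also how RR proceed. Rates for randomly stopped sums are given by Landers and Rogge (1976). For a sequential confidence interval of width $\xi$, Csenki (1980) and Mukhopadhyay (1981) obtain coverage errors of order $\xi^{1/2-c}$ with $c>0$. See also Callaert and Janssen (1981) and the survey of Wu and Kawai (2025).

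Our smoothing step, Lemma A.2, is a coupling variant of a known principle: the Kolmogorov distance between convolutions can be bounded linearly by Wasserstein distances between their factors (Mattner, 2024). It is also related to the randomized concentration inequalities of Chen and Shao (2007). The reverse martingale property used in Lemma A.1 is due to Berk (1966). For Wald's second identity, see Chow, Robbins, and Teicher (1965).

Comparing held-out losses term by term is a familiar device in work on algorithmic stability (Bousquet and Elisseeff, 2002). Kale, Kumar, and Vassilvitskii (2011) use stability to bound the unconditional variance of cross-validation, and O'Connell and Speiser (2026) give an exact decomposition of this variance. Williams and Schuler (2026) study a closely related two-run criterion for bagged estimators. We are not aware of another treatment of (1.1).

## 2. The Early Stopping of Sequential Aggregation

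### 2.1 The Procedure

The data are $D=(D_i)_{i=1}^n$. A *cross-split* $\mathsf r=(\mathsf s_1,\ldots,\mathsf s_k)$ is a list of $k$ disjoint subsets of $\{1,\ldots,n\}$, each of size $b$. Let $a(\mathsf r,D)$ be a real-valued function of a cross-split and the data. For a uniformly drawn $\mathsf r$, write $\bar a(D)$, $v$, and $\mu_4$ for the mean, variance, and fourth central moment of $a(\mathsf r,D)$ given $D$. These are finite, as there are finitely many cross-splits. Following RR, we assume throughout that $v>0$ almost surely.

Draw $\mathsf r_1,\mathsf r_2,\ldots$ uniformly, independently of one another and of $D$, and set

$$
A_g=\frac1g\sum_{i=1}^g a(\mathsf r_i,D)
\qquad\text{and}\qquad
\hat v_g=\frac{1}{g(g-1)}\sum_{i=1}^g\big(a(\mathsf r_i,D)-A_g\big)^2 .
$$

Fix a tolerance $\xi>0$, an error rate $\beta\in(0,1)$, and a burn-in $g_0\ge2$. Algorithm 1 of RR, which we call the *original rule*, returns $A_{\hat g}$, where

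$$
\hat g=\min\{g\ge g_0:\ \hat v_g\le \xi^2/(2z^2)\}. \tag{2.1}
$$

With primes marking an independent run on the same data, the reproducibility error is

$$
p(\xi,D)=P\{|A_{\hat g}-A'_{\hat g'}|\ge\xi\mid D\}.
$$

### 2.2 Ties

Given the data, $a(\mathsf r,D)$ takes finitely many values. Its first $g_0$ draws therefore coincide with positive probability. When they do, the original rule stops at once, however small $\xi$ may be.

**Example 2.1.** Let $n=4$ and $k=b=2$, and let the $D_i$ be independent and uniform on $[0,1]$. Let $a(\mathsf r,D)$ be the product of the two fold means. This statistic meets all of the hypotheses of RR (see Section 4.1). It takes each of the values

$$
\tfrac14(D_1+D_2)(D_3+D_4),\qquad \tfrac14(D_1+D_3)(D_2+D_4),\qquad \tfrac14(D_1+D_4)(D_2+D_3)
$$

with probability $1/3$, and these values are almost surely distinct. Take $g_0=2$ and $\beta=0.05$. With probability $6/81$, both runs begin with a tie and the tied values differ. Hence, $\liminf_{\xi\to0}p(\xi,D)\ge 6/81>0.07$ almost surely, while the right-hand side of (1.1) tends to zero.

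Some correction to (1.1) is thus unavoidable. We treat the original rule together with the *guarded rule*

$$
\hat g=\min\{g\ge g_0:\ 0<\hat v_g\le \xi^2/(2z^2)\}. \tag{2.2}
$$

The two rules give the same output unless all of the burn-in draws are tied. For either rule, define

$$
\tau(D)=P\{\hat v_{\hat g}=0\mid D\}.
$$

Under the guarded rule, $\tau(D)=0$. Under the original rule, $\tau(D)$ is the probability that the first $g_0$ draws coincide.

## 3. Reproducibility for General Statistics

The results in this section place no further conditions on the data or the statistic. Define

$$
t=\frac{2vz^2}{\xi^2},\qquad \kappa=\frac{\mu_4}{v^2},\qquad \varepsilon=\left(\frac{\kappa}{t}\right)^{1/4}.
$$

Up to rounding, $t$ is the number of cross-splits that one would draw if $v$ were known. The kurtosis $\kappa$ is at least one. Let $\gamma>0$ be the smallest distance between distinct values of $a(\cdot,D)/\sqrt v$.

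**Theorem 3.1.** *Under either rule, if $t\ge g_0$, then*

$$
|p(\xi,D)-\beta|\le 64\,\varepsilon+2P\{\hat g<\kappa/\varepsilon\mid D\}. \tag{3.1}
$$

*If, moreover, $t\ge 4\kappa^3/\gamma^4$, then*

$$
|p(\xi,D)-\beta|\le 64\,\varepsilon+2\tau(D). \tag{3.2}
$$

The rate has a simple source. The stopping time fluctuates around $t$ by about $\sqrt{\kappa t}$ draws. Adding or removing this many standardized terms moves a sum by about $(\kappa t)^{1/4}$. Relative to the scale $\sqrt t$ of the sum, this perturbation is $\varepsilon$. The independent second run converts it into an error in probability of the same order.

Sending $\xi$ to zero gives the corrected form of the asymptotic theorem in Section 3.1 of RR. The printed form is also contradicted by Example 2.1, as its proof presumes that $\hat g\to\infty$.

**Corollary 3.1.** *Almost surely, $\limsup_{\xi\to0}|p(\xi,D)-\beta|\le2\tau(D)$. In particular, $p(\xi,D)\to\beta$ under the guarded rule.*

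In Appendix C, we show that the coefficient 2 cannot be lowered, and we extend the convergence to randomized statistics.

**Remark 3.1.** Appendix D.2 of RR states a version of (1.1) that allows $kb<n$ and assumes no rate for the stability. Its right-hand side has the form $c_1\xi^{1/2}\log^{3/4}(c_2/\xi)$, where $c_1$ and $c_2$ do not depend on $\xi$, and $c_1>0$ whenever the logarithm is defined. The term $64\varepsilon$ is a multiple of $\xi^{1/2}$, and so is smaller for all sufficiently small $\xi$. Thus, (3.2) implies that version as well, subject to the same correction for ties.

## 4. Reproducibility for Stable Statistics

To pass from Theorem 3.1 to (1.1), we only need a bound on $\mu_4$. As in Section 4 of RR, the data are now independent and identically distributed and $n=kb$, so that each cross-split is a partition. The condition $v>0$ forces $k\ge2$.

### 4.1 Symmetry, Linearity, and Stability

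We use three assumptions from RR. Let $\tilde{\mathsf s}$ denote the complement of $\mathsf s$, and let $\hat\eta$ be an estimator of a nuisance parameter.

**Assumption 4.1 (Linearity).** For some function $\psi$,

$$
a(\mathsf r,D)=\frac1k\sum_{j=1}^kT(\mathsf s_j,D),
\qquad\text{where}\qquad
T(\mathsf s,D)=\frac1b\sum_{i\in\mathsf s}\psi\big(D_i,\hat\eta(D_{\tilde{\mathsf s}})\big).
$$

**Assumption 4.2 (Symmetry).** The function $T$ is deterministic. For every $\mathsf s$ and $D$, its value is unchanged if the observations are permuted within $\mathsf s$ or within $\tilde{\mathsf s}$.

Setting all of the observations in $\mathsf s$ equal to $x$ shows that $\psi(x,\hat\eta(D_{\tilde{\mathsf s}}))$ is symmetric in the training observations.

Fix $i\in\mathsf s$. Form $D^{(q)}_{\tilde{\mathsf s}}$ by replacing $q$ of the observations in $D_{\tilde{\mathsf s}}$ with independent copies. The *sample stability* is

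$$
\sigma^{(\ell,q)}=\mathbb E\big|\psi(D_i,\hat\eta(D_{\tilde{\mathsf s}}))-\psi(D_i,\hat\eta(D^{(q)}_{\tilde{\mathsf s}}))\big|^\ell .
$$

By symmetry, it does not matter which $q$ observations are replaced. Note that $\sigma^{(\ell,0)}=0$.

**Assumption 4.3 (Stability).** For a constant $K>0$, we have $\sigma^{(\ell,q)}\le K\big(\sqrt q/(n-b)\big)^\ell$ for all $1\le q\le b$ and $\ell\in\{2,4\}$.

RR also require the range of $T(\cdot,D)$ to have a finite eighth moment. We do not need this condition. Example 2.1 satisfies it, along with Assumptions 4.1–4.3: take $\psi(x,\eta)=x\eta$, let $\hat\eta$ be the training mean, and set $K=4$.

### 4.2 Concentration

The centered moments of the statistic are bounded directly by the sample stabilities.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, for every $\ell\ge1$,*

$$
\mathbb E|a(\mathsf r,D)-\bar a(D)|^\ell\le\max_{0\le q\le b-1}\sigma^{(\ell,q)}. \tag{4.1}
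$$

*If Assumption 4.3 also holds, then*

$$
\mathbb E[v]\le\frac{4K(b-1)}{n^2}
\qquad\text{and}\qquad
\mathbb E[\mu_4]\le\frac{16K}{(kn)^2}. \tag{4.2}
$$

As $\operatorname{Var}(A_g\mid D)=v/g$, the first bound in (4.2) and Markov's inequality recover the variance bound in Section 4.2 of RR.

### 4.3 Reproducibility

The second bound in (4.2) yields the main theorem.

**Theorem 4.2.** *Suppose that Assumptions 4.1–4.3 hold, and fix $\delta\in(0,1)$. There is a nonrandom $\xi_0>0$ such that, with probability greater than $1-\delta$ over the data,*

$$
|p(\xi,D)-\beta|\le \frac{400\sqrt K}{\delta^{1/2}}\,\frac{1}{kn}\,\frac{1}{v^{5/4}}\left(\frac{\xi}{z}\right)^{1/2}+2\tau(D) \tag{4.3}
$$

*for all $\xi\le\xi_0$, under either rule. Under the guarded rule, the last term is zero.*

For the guarded rule, (4.3) is stronger than (1.1) and requires fewer hypotheses. For the original rule, the only addition is the term for ties, which Example 2.1 shows to be necessary.

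## 5. Recommendations for Practice

Ties are negligible in typical applications. If the $M=n!/(k!\,(b!)^k)$ unordered partitions give distinct values of the statistic, then the original rule has $\tau(D)=M^{1-g_0}$. They can matter when the statistic takes few values, as with a rejection indicator.

In such cases, we suggest one of two safeguards. The guarded rule is suitable when the statistic is known to vary across splits. Otherwise, one can keep the original rule and take the burn-in proportional to $1/\xi$, much as the adjustment of Chow and Robbins does implicitly. The quantity $\kappa/\varepsilon$ is of order $\xi^{-1/2}$ and $t$ is of order $\xi^{-2}$. Such a burn-in lies between the two for small $\xi$, and the last term in (3.1) then vanishes.

## Appendix A. Proofs for Results Stated in Section 3

We condition on $D$ throughout and drop it from the notation. The variables $X_i=(a(\mathsf r_i,D)-\bar a(D))/\sqrt v$ are i.i.d. with mean zero, variance one, and fourth moment $\kappa$. Let $S_g$ be the sum of $X_1,\ldots,X_g$, and let $s_g^2=g\hat v_g/v$ be their sample variance. The inequality in (2.1) becomes $ts_g^2\le g$, and

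$$
p(\xi,D)=P\big\{\sqrt t\,|S_{\hat g}/\hat g-S'_{\hat g'}/\hat g'|\ge\sqrt2\,z\big\},
\qquad
\beta=P\{|Z-Z'|\ge\sqrt2\,z\},
$$

where $Z$ and $Z'$ are independent standard normal variables. Both rules terminate, since $s_g^2\to1$ almost surely.

We use two classical results. Doob's inequality states that $\mathbb E\max_{j\le J}M_j^2\le4\,\mathbb EM_J^2$ for a square-integrable martingale $(M_j)$. The Berry–Esseen theorem states that

$$
\sup_x|P\{S_m/\sqrt m\le x\}-\Phi(x)|\le\frac{\mathbb E|X_1|^3}{2\sqrt m},
$$

where $\Phi$ is the standard normal distribution function. See Shevtsova (2011) for the constant.

### A.1 Proof of Theorem 3.1

We apply two lemmas, proved in Appendix A.2.

**Lemma A.1.** *For real $h\ge3$, the variable $R_h=\sup_{g\ge h}|s_g^2-1|$ satisfies $\mathbb ER_h^2\le4\kappa/h$.*

**Lemma A.2.** *Let $(V,W)$ and $(V',W')$ be independent and identically distributed pairs of real random variables, and let $d=\sup_y|P\{V\le y\}-\Phi(y)|$. For every $x>0$,*

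$$
\big|P\{|W-W'|\ge x\}-P\{|Z-Z'|\ge x\}\big|\le7\,\mathbb E|W-V|+12d .
$$

We may assume that $\varepsilon<1/64$, as there is otherwise nothing to prove. Then $h=\kappa/\varepsilon=t\varepsilon^3$ satisfies $3\le h\le t/2$.

*Step 1: Remove early stopping.* Define the stopping time

$$
N=\min\{g\ge\max(g_0,t/2):\ ts_g^2\le g\}.
$$

Suppose that $\hat g\ge h$ and $R_h<1/2$. Then $\hat g\ge ts_{\hat g}^2>t/2$, so $\hat g\ge N$. Also, $s_N^2>0$, so $\hat g\le N$ under either rule. By Chebyshev's inequality and Lemma A.1,

$$
P\{\hat g\ne N\}\le P\{\hat g<h\}+16\kappa/h=P\{\hat g<h\}+16\varepsilon. \tag{A.1}
$$

*Step 2: Compare with a fixed number of draws.* Write $R=R_{t/2}$. We have $N\ge ts_N^2\ge t-tR$. The integer $\lceil t+tR\rceil$ is at least $t\ge g_0$ and satisfies the stopping inequality, so $N\le t+tR+1$. Thus, for every $u\in[t,t+1]$, Lemma A.1 gives

$$
\|N-u\|_2\le\|tR+1\|_2\le\sqrt{8\kappa t}+1\le4\sqrt{\kappa t}=4t\varepsilon^2. \tag{A.2}
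$$

Let $m=\lceil t\rceil$. We can write $S_N-S_m=\sum_ic_iX_i$, where $c_i=\mathbf 1\{i\le N\}-\mathbf 1\{i\le m\}$ is determined by $X_1,\ldots,X_{i-1}$. The summands are orthogonal, which gives Wald's identity

$$
\mathbb E(S_N-S_m)^2=\sum_i\mathbb Ec_i^2=\mathbb E|N-m|. \tag{A.3}
$$

Set $V=S_m/\sqrt m$ and $W=\sqrt t\,S_N/N$, so that

$$
W-V=\frac{\sqrt t}{N}\,(S_N-S_m)+\frac{\sqrt{tm}-N}{N}\,V. \tag{A.4}
$$

Both $m$ and $\sqrt{tm}$ lie in $[t,t+1]$. As $N\ge t/2$ and $\mathbb EV^2=1$, the Cauchy–Schwarz inequality, (A.2), and (A.3) give

$$
\mathbb E|W-V|\le\frac{2}{\sqrt t}\sqrt{4t\varepsilon^2}+\frac2t\cdot4t\varepsilon^2=4\varepsilon+8\varepsilon^2 .
$$

*Step 3: Smooth with the second run.* Since $\mathbb E|X_1|^3\le\sqrt\kappa$, the Berry–Esseen theorem gives $d\le\varepsilon^2/2$ for $V$. Apply Lemma A.2 with $x=\sqrt2\,z$, and apply (A.1) to each run. We obtain

$$
|p(\xi,D)-\beta|\le7(4\varepsilon+8\varepsilon^2)+6\varepsilon^2+32\varepsilon+2P\{\hat g<h\}\le64\varepsilon+2P\{\hat g<h\},
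$$

which is (3.1).

Finally, suppose that $t\ge4\kappa^3/\gamma^4$. On the event $\hat g<h$, the stopping inequality gives

$$
\sum_{i\le\hat g}(X_i-S_{\hat g}/\hat g)^2=(\hat g-1)s_{\hat g}^2<\frac{h^2}{t}=\sqrt{\frac{\kappa^3}{t}}\le\frac{\gamma^2}{2}.
$$

Two distinct values among $X_1,\ldots,X_{\hat g}$ would contribute at least $\gamma^2/2$ to the left-hand side. Hence, $\hat v_{\hat g}=0$ on this event. Thus $P\{\hat g<h\}\le\tau(D)$, and (3.2) follows. ∎

### A.2 Proofs for Supporting Lemmas

*Proof of Lemma A.1.* Let $\mathcal G_g$ be the $\sigma$-field generated by the order statistics of $X_1,\ldots,X_g$ and by $X_{g+1},X_{g+2},\ldots$. These $\sigma$-fields decrease in $g$. The sample variance $s_g^2$ is the average of $(X_i-X_j)^2/2$ over the pairs $i<j\le g$. By exchangeability, $s_g^2=\mathbb E[(X_1-X_2)^2/2\mid\mathcal G_g]$, so $s_g^2-1$ is a mean-zero martingale in reversed time. Let $j=\lceil h\rceil\ge3$. Doob's inequality, monotone convergence, and the usual formula for the variance of a sample variance give

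$$
\mathbb ER_h^2\le4\operatorname{Var}(s_j^2)=\frac4j\Big(\kappa-\frac{j-3}{j-1}\Big)\le\frac{4\kappa}{h}. \qquad ∎
$$

*Proof of Lemma A.2.* For every interval $I$,

$$
|P\{V\in I\}-P\{Z\in I\}|\le2d. \tag{A.5}
$$

Put $\Delta=|W-V|$ and $\Delta'=|W'-V'|$. If exactly one of the events $\{|W-W'|\ge x\}$ and $\{|V-V'|\ge x\}$ occurs, then

$$
\big||V-V'|-x\big|\le\Delta+\Delta'\le2\max(\Delta,\Delta').
$$

By symmetry, the probabilities of these two events differ by at most $2P\{||V-V'|-x|\le2\Delta\}$.

Now condition on $(V,W)$. This fixes $\Delta$ and leaves the distribution of $V'$ unchanged. The last event confines $V'$ to two intervals of length $4\Delta$, centered at $V\pm x$. By (A.5), each has conditional probability at most $4\Delta/\sqrt{2\pi}+2d$. Therefore,

$$
\big|P\{|W-W'|\ge x\}-P\{|V-V'|\ge x\}\big|\le\frac{16}{\sqrt{2\pi}}\,\mathbb E\Delta+8d\le7\,\mathbb E\Delta+8d .
$$

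Given either variable, the event $\{|V-V'|<x\}$ says that the other lies in an interval. By (A.5), replacing $V'$ with $Z'$, and then $V$ with $Z$, changes its probability by at most $4d$ in total. ∎

## Appendix B. Proofs for Results Stated in Section 4

### B.1 Proof of Theorem 4.1

Fix two partitions $\mathsf r$ and $\mathsf r'$. Let $\mathsf s(i)$ and $\mathsf s'(i)$ be their folds that contain $i$. By Assumption 4.1,

$$
a(\mathsf r,D)-a(\mathsf r',D)=\frac1n\sum_{i=1}^n\Big[\psi\big(D_i,\hat\eta(D_{\tilde{\mathsf s}(i)})\big)-\psi\big(D_i,\hat\eta(D_{\tilde{\mathsf s}'(i)})\big)\Big].
$$

Both folds contain $i$, so $q_i=|\mathsf s(i)\setminus\mathsf s'(i)|\le b-1$. The second training sample arises from the first by replacing the $q_i$ observations indexed by $\mathsf s'(i)\setminus\mathsf s(i)$ with those indexed by $\mathsf s(i)\setminus\mathsf s'(i)$. The new observations are independent of $(D_i,D_{\tilde{\mathsf s}(i)})$. By symmetry, the $i$th summand thus has $\ell$th absolute moment exactly $\sigma^{(\ell,q_i)}$.

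Convexity of $|\cdot|^\ell$ now gives

$$
\mathbb E|a(\mathsf r,D)-a(\mathsf r',D)|^\ell\le\frac1n\sum_{i=1}^n\sigma^{(\ell,q_i)}\le\max_{0\le q\le b-1}\sigma^{(\ell,q)}.
$$

As $\bar a(D)$ is the average of $a(\mathsf r',D)$ over $\mathsf r'$, a second use of convexity gives (4.1).

Under Assumption 4.3, since $n-b\ge n/2$, the right-hand side is at most $K(4(b-1)/n^2)^{\ell/2}$ for $\ell\in\{2,4\}$. As $b/n^2=1/(kn)$, this proves (4.2). ∎

### B.2 Proof of Theorem 4.2

By (4.2) and Markov's inequality, $\mu_4\le32K/(\delta k^2n^2)$ with probability at least $1-\delta/2$. As $\xi$ decreases to zero, $t$ increases to infinity almost surely, while $\kappa$ and $\gamma$ stay fixed. We can therefore choose $\xi_0>0$ so that, with probability greater than $1-\delta/2$, we have $t\ge\max(g_0,4\kappa^3/\gamma^4)$ for all $\xi\le\xi_0$.

On the intersection of these two events, (3.2) holds. Moreover, as $\kappa\ge1$,

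$$
\varepsilon\le\frac{\kappa^{1/2}}{t^{1/4}}\le\frac{\mu_4^{1/2}}{v^{5/4}}\left(\frac\xi z\right)^{1/2}\le\frac{\sqrt{32K}}{\delta^{1/2}}\,\frac1{kn}\,\frac{1}{v^{5/4}}\left(\frac\xi z\right)^{1/2}.
$$

Since $64\sqrt{32}<400$, this proves (4.3). ∎

## Appendix C. Auxiliary Results

### C.1 Sharpness of the Term for Ties

Consider Example 2.1 under the original rule, with arbitrary $g_0$ and $\beta$. Then $\tau=3^{1-g_0}$. Almost surely, $\bar a(D)$ differs from all three values of the statistic, as each difference is a nonzero polynomial in $D$.

A run whose burn-in is not tied coincides with a guarded run. By Appendix A.1, a guarded run satisfies $\sqrt t\,S_{\hat g}/\hat g-V\to0$ in probability as $\xi\to0$. Moreover, $V$ remains asymptotically standard normal given the burn-in draws.

Hence, the conditional chance that two runs differ by $\xi$ or more tends to $\beta$ if neither is tied, to $1$ if exactly one is tied, and to $2/3$ if both are tied. Summing over these cases,

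$$
\lim_{\xi\to0}p(\xi,D)-\beta=(1-\beta)(2\tau-\tau^2)-\tau^2/3 .
$$

For $\beta\le1/2$, this is positive at every fixed burn-in. Its ratio to $\tau$ approaches 2 as $\beta\to0$ and $g_0\to\infty$.

### C.2 Randomized Statistics

RR note that their asymptotic theorem allows each evaluation of the statistic to use its own auxiliary randomness. The $X_i$ are then i.i.d., but may have only a finite variance. The convergence $p(\xi,D)\to\beta$ still holds under the guarded rule, as follows.

Almost surely, $s_g^2\to1$, so the positive terms of this sequence are bounded away from zero. Thus, $\hat g\ge ts_{\hat g}^2\to\infty$ as $\xi\to0$. As in Chow and Robbins (1965), the inequalities $ts_{\hat g}^2\le\hat g<ts_{\hat g-1}^2+1$ eventually hold, and give $\hat g/t\to1$.

Now take $N=\min(\hat g,2m)$. Then $P\{N\ne\hat g\}\to0$, and $\mathbb E|N-m|=o(m)$ by bounded convergence. By (A.3) and (A.4), $W-V\to0$ in probability. The central limit theorem for $V-V'$ completes the argument. If the $X_i$ have no atoms, the two rules agree almost surely, so the conclusion also holds for the original rule.
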